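\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Synchronization at a Bottleneck: An Optimal Policy for Assembly Systems Whose Long Lead-time Modules Feed the Stage with the Smallest Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modules with long lead-times are often processed or assembled on a resource with limited capacity. For such systems, tractable optimal policies have been known only for two stages in series, or for longer series above a threshold utilization. We give an explicit policy that minimizes long-run average costs in every assembly system whose final assembly has the smallest capacity, and in every serial system with one capacitated stage in any position. The number of items, the fixed lead-times and the utilization below one are arbitrary. We assume i.i.d.\ backordered demand with finite variance, linear costs, deterministic capacities at the controlled stages and an empty initial system. The end-product may also require a module from a non-idling make-to-order line with random capacity. The policy has one target for each period of the longest total lead-time, and the targets depend only on the make-to-order queue. They follow from the Clark--Scarf recursion with one additional term, completed by a single-stage capacitated problem.
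\end{abstract}

\section{Introduction}

A manufacturer of complex equipment commits to its modules long before it assembles them. If assembly capacity were unlimited, a late module would delay only the product it belongs to. With limited capacity, a late module also leaves a production slot unused, and this delays the products behind it. The orders for all modules must therefore be synchronized with each other and with the use of the bottleneck.

Meijer, van Jaarsveld and de Kok (2021) ask how fixed lead-time supply should be coordinated with capacitated production. They solve the case of one purchased module and one make-to-order (MTO) module. In their model the capacitated process is unaffected by the decisions: the MTO line never waits for parts, and the work in final assembly is taken as exogenous. Once a capacitated stage consumes the purchased modules, the problem becomes a capacitated multi-echelon problem. Its state contains every outstanding order, and ordinary echelon base-stock policies are in general suboptimal.

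In this paper we solve this problem when the items with the longest total lead-times pass through a bottleneck with a fixed capacity $C$ and the other items are uncapacitated (Assumption~\ref{as:bottleneck}). The assumption holds for any bill of materials in which final assembly has the smallest capacity. It also holds for any serial system with a single capacitated stage. Demand is i.i.d., costs are linear, the system starts empty, and we keep the non-idling MTO line of Meijer et al.

The solution is easiest to describe without the MTO line. Let $\phi_j(y)$ be the marginal cost of the $y$th unit of echelon stock that is at most $j$ periods from delivery, and let $e_j$ be the holding cost added at that point. Between the bottleneck and the most upstream position we use the recursion
\[
\phi_j(y)=e_j-\E\,\phi_{j-1}(y-D)^-+\phi_{j-1}(y-C)^+ ,
\]
where $D$ is the demand in one period. Without the last term this is the Clark--Scarf recursion. The most upstream position requires, in addition, one single-stage capacitated problem. Let $S_j$ be the point where $\phi_j$ changes sign. At and upstream of the bottleneck it is optimal to raise the echelon positions from $x_j$ to
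\[
y_j=\max_{l\ge j}\big\{\min\{S_l,x_{l+1}\}-(l-j)C\big\}.
\]
The number of parameters is thus the length of the longest total lead-time.

The proof uses the idea behind the result of Meijer et al.: allow negative orders, solve the resulting problem, and show that its solution never places one. We show that the relaxed problem decomposes exactly, at every utilization. Its solution is a monotone function of quantities that only increase over time, so it is feasible.

Related work is discussed in \S\ref{sec:lit}. The model, the policy and the optimality results are in \S\ref{sec:model}. In \S\ref{sec:mts} we specialize to make-to-stock systems and work out an example, and \S\ref{sec:concl} describes what remains open.

\section{Literature Review}\label{sec:lit}

One stream of literature assumes unlimited capacity. Clark and Scarf (1960) decompose serial systems by means of induced penalty costs, and Rosling (1989) reduces assembly systems to serial ones by ranking items on total lead-time. Chen and Zheng (1994) obtain these results from a lower bound that a feasible policy attains, and our proof has the same form. Chen and Song (2001) allow Markov-modulated demand. Meijer et al.\ (2021) show that the myopic target for a module matched to an MTO queue rises by zero or one with each additional waiting order. The target is then always attainable, in the sense of Veinott (1965). We reuse their coupling argument.

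A second stream includes capacities. For a single stage, Federgruen and Zipkin (1986) prove that a base-stock policy truncated at capacity is optimal, and Tayur (1993) computes its level from the stationary shortfall. Parker and Kapuscinski (2004) solve the two-stage serial system with the smaller capacity downstream and a one-period upstream lead-time. Two of our ingredients go back to their work: stock in front of the bottleneck need not exceed one period of capacity, and the value function can separate on the resulting set of states. Janakiraman and Muckstadt (2009) prove that two-tier base-stock policies are optimal for two stages with identical capacities and a two-period upstream lead-time. For longer series and lead-times they argue that multitier policies are optimal, and they bound the number of parameters. Shen, Yu and Huh (2022) characterize two-stage systems in which the upstream capacity may be the smaller one. For general series, Huh, Janakiraman and Nagarajan (2016) describe the characterization and computation of the optimal policy as very difficult, and develop heuristics with performance bounds. Benjaafar and ElHafsi (2006) study assembly with exponential production times instead of fixed lead-times.

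The closest result is that of Angelus and Zhu (2017). They consider multi-stage serial systems with the smallest capacity at the most downstream stage, under finite-horizon and discounted criteria. When utilization exceeds a threshold, they show that the cost function separates and that the optimal order-up-to levels are explicit functions of upstream echelon inventories. The insight that optimal levels look upstream is theirs.

For a stationary infinite horizon and an empty start, our result needs no utilization threshold. It also covers assembly structures, arbitrary fixed lead-times, a bottleneck in the interior of the system, an MTO module and average costs. We do not treat finite horizons.

\section{Assembly Model with a Bottleneck}\label{sec:model}

There are items $0,1,\dots,N$ with $N\ge1$. They form a tree whose root $0$ is the end-product. One unit of item $n\ge1$ goes into one unit of its successor $\sigma(n)$. Item $n$ becomes available an integer number $\ell_n\ge1$ of periods after its release, which may be a purchase or a production start. The total lead-times are $L_0=0$ and $L_n=\ell_n+L_{\sigma(n)}$, and $L=\max_nL_n$. At most $C_n\in\{1,2,\dots,\infty\}$ units of item $n$ can be released per period. A fixed assembly time for the end-product would add only a constant to the average costs, so we omit it.

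The demands $D_t$ are i.i.d.\ nonnegative integers with mean $\lambda$ and finite variance. Each end-product also needs one MTO module. The MTO line works whenever it has orders, and its capacities $K_t\in\{0,1,\dots,\infty\}$ are i.i.d.\ and independent of demand. Cumulative demand, cumulative MTO output and the MTO queue are
\[
A(t)=D_1+\dots+D_t,\qquad M(t)=\min\{M(t-1)+K_t,\,A(t)\},\qquad Q(t)=A(t)-M(t).
\]
The system starts empty, so all cumulative quantities are zero for $t\le0$. The case $K_t=\infty$ is the model without an MTO line.

In period $t$ we first observe $D_t$ and $K_t$ and then decide on the releases. A \emph{policy} specifies integer cumulative releases $X_n(t)$, which may depend on the whole history, such that
\begin{equation}\label{eq:feasible}
0\le X_n(t)-X_n(t-1)\le C_n,\qquad X_{\sigma(n)}(t)\le X_n(t-\ell_n)\ \ (n\ge1),\qquad X_0(t)\le M(t).
\end{equation}

A waiting customer costs $b>0$ per period and a finished MTO module costs $h_M\ge0$. Item $n\ge1$ has echelon holding cost $h_n>0$. The costs in period $t$ are
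\begin{equation}\label{eq:cost}
c(t)=b\big(A(t)-X_0(t)\big)+h_M\big(M(t)-X_0(t)\big)+\sum_{n\ge1}h_n\big(X_n(t)-X_0(t)\big)\ge0,
\end{equation}
and we minimize $J=\limsup_{T\to\infty}T^{-1}\sum_{t=1}^T\E\,c(t)$.\footnote{Charging $h_n$ from receipt instead of from release lowers every finite $J$ by $\lambda\sum_nh_n\ell_n$. Indeed, under either convention finite average costs give $\sum_{t\le T}|\E X_n(t)-\lambda t|=O(T)$. Since $\E X_n(t)$ is non-decreasing, this implies $\E X_n(t)/t\to\lambda$.} Table~\ref{tab:notation} lists further notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline
$\bar C_n$ & smallest capacity on the path from $n$ to $0$, both ends included\\
$B$ & $b+h_M+\sum_{n\ge1}h_n$\\
$e_j$ & $\sum_{n:L_n=j}h_n$ for $1\le j\le L$, and $e_0=-B$\\
$a^+,\ a^-$ & $\max\{a,0\}$ and $\max\{-a,0\}$\\
$\pi$ & stationary distribution of $Q(t)$\\
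\hline
\end{tabular}
\end{table}

The following assumption is in force throughout.

\begin{assumption}\label{as:bottleneck}
There are a finite $C$ and a $k\in\{0,\dots,L\}$ such that $\bar C_n=C$ if $L_n\ge k$ and $\bar C_n=\infty$ if $L_n<k$. Moreover, $\lambda<\min\{C,\E K_1\}$.
\end{assumption}

The structural part holds in each of the following cases.
\begin{enumerate}
\item The end-product has the smallest capacity, which is finite. The tree and the lead-times are arbitrary, and $k=0$.
\item The system is serial and the first finite capacity, seen from the customer, is the smallest. This includes identical capacities, and a single capacitated stage in any position.
\item A main product is built from an arbitrary tree whose last stage has the smallest capacity, which is finite. Uncapacitated items with a shorter total lead-time than that stage, such as packaging, are added afterwards.
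\end{enumerate}

\subsection{Inventory policy}\label{sec:policy}

We measure inventory positions relative to $M(t)$. If the queue is $i$, the next MTO output is $R=\min\{i+D,K\}$, where $(D,K)$ is distributed as $(D_1,K_1)$. For a function $g$ of the queue $i\ge0$ and a position $y\in\mathbb Z$, let
\[
Pg(i,y)=\E\,g(i+D-R,\;y-R).
\]
We write $Pg^-$ for $P(g^-)$. A term multiplied by a zero indicator is omitted, even if it is infinite.

Let $\phi_0(i,y)=-B$ for $y\le0$ and $\phi_0(i,y)=+\infty$ for $y>0$. For $j=1,\dots,L$ define
\begin{equation}\label{eq:recursion}
f_j(i,y)=e_j-P\phi_{j-1}^-(i,y)+\ind{j>k}\,\phi_{j-1}^+(i,y-C),
\end{equation}
with $\phi_j=f_j$ for $j<L$. The second term is the value of making a unit available downstream in the next period. The third term reflects that a position $y$ at distance $j$ is useful only if the position at distance $j-1$ is at least $y-C$, which may be more than is wanted there.

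At distance $L$, a higher position also raises the position that can be reached in the next period. We therefore define
\begin{equation}\label{eq:top}
\psi_0=0,\qquad \psi_{r+1}(i,y)=f_L(i,y)-P\psi_r^-(i,y+C),\qquad \phi_L=\lim_{r\to\infty}\psi_r .
\end{equation}
The limit exists by Lemma~\ref{lem:phi} in the Appendix, which contains all proofs. The targets are
\[
S_j(i)=\sup\{y:\phi_j(i,y)<0\},\qquad j=0,\dots,L.
\]
Thus $S_0=0$. An intermediate target may be infinite. The two monotonicity properties that Meijer et al.\ found for their myopic target hold for all of these targets.

\begin{theorem}\label{thm:monotone}
For all $j$ and $i$ we have $0\le S_j(i)\le S_j(i+1)\le S_j(i)+1$, and $S_L(i)<\infty$. Consequently, $M(t)+S_j(Q(t))$ is non-decreasing in $t$ on every sample path.
\end{theorem}

The policy maintains numbers $Y_0(t),\dots,Y_L(t)$, which are zero for $t\le0$. One can read $Y_j(t)$ as the number of end-products for which provision has been made up to period $t+j$. In period $t$, compute in the order $j=L,L-1,\dots,0$:
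\begin{equation}\label{eq:policy}
Y_j(t)=
\begin{cases}
\min\{M(t)+S_L(Q(t)),\;Y_L(t-1)+C\}, & j=L,\\[2pt]
\max\big\{\min\{M(t)+S_j(Q(t)),\;Y_{j+1}(t-1)\},\;Y_{j+1}(t)-C\big\}, & k\le j<L,\\[2pt]
\min\{M(t)+S_j(Q(t)),\;Y_{j+1}(t-1)\}, & j<k.
\end{cases}
\end{equation}
The \emph{synchronized policy} sets $X_n(t)=Y_{L_n}(t)$ for every item $n$.

From here on, let $Y_{L+1}(t)=Y_L(t)+C$. The positions before and after ordering are
\[
x_j(t)=Y_j(t-1)-M(t),\qquad y_j(t)=Y_j(t)-M(t).
\]
For $j\ge k$, Equation~\eqref{eq:policy} then reads $y_j=\max_{j\le l\le L}\{\min\{S_l(Q),x_{l+1}\}-(l-j)C\}$.

\begin{theorem}\label{thm:feasible}
The synchronized policy satisfies all constraints in \eqref{eq:feasible}. In particular, none of its releases is negative.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{thm:optimal}
Under Assumption~\ref{as:bottleneck}, the synchronized policy minimizes the long-run average costs over all policies.
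\end{theorem}

The tree enters the policy only through $k$, $C$ and $e_0,\dots,e_L$. Rosling's reduction to a serial system therefore remains valid with a bottleneck of this kind.

For the two-supplier system of Meijer et al., we can now take the assembly capacity into account.

\begin{corollary}\label{cor:two}
Let $N=1$, $C_0=C$, $C_1=\infty$ and $\ell_1=L$. It is optimal to assemble as much as possible in each period and to order $\min\{C,\,S_L(Q(t))-x_L(t)\}$ units of the purchased module, where $x_L(t)=X_1(t-1)-M(t)$. The target satisfies $S_L(i)\le LC$.
\end{corollary}

If the terms containing $C$ are deleted from \eqref{eq:recursion} and \eqref{eq:top}, this system has $\phi_L(i,y)=h_1-B\Pr(M(t+L)-M(t)\ge y\mid Q(t)=i)$. This is the newsvendor rule of Meijer et al.

\subsection{Cost calculations}\label{sec:costs}

We now give the two steps that lead to Theorem~\ref{thm:optimal} and to a formula for the optimal costs. A \emph{plan} is any family of nonnegative integer processes $Y_0,\dots,Y_L$ that depend only on the history, vanish for $t\le0$, and satisfy
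\begin{equation}\label{eq:plan}
Y_j(t)\le Y_{j+1}(t-1)\ \ (0\le j\le L),\qquad Y_j(t)\ge Y_{j+1}(t)-C\ \ (k\le j<L),\qquad Y_0(t)\le M(t).
\end{equation}
A plan may decrease over time, so negative orders are allowed. Its costs are
\[
c^Y(t)=bQ(t)+\sum_{j=0}^Le_j\,y_j(t).
\]
Rearranging \eqref{eq:cost} gives $c=bQ-B(X_0-M)+\sum_{n\ge1}h_n(X_n-M)$. Hence $c(t)=c^Y(t)$ for the synchronized policy. The first step shows that plans form a relaxation of policies.

\begin{lemma}\label{lem:plan}
For every policy there is a plan with $Y_j(t)\ge Y_0(t)=X_0(t)$ and $Y_{L_n}(t)\le X_n(t)$ for all $j$, $n$ and $t$. In particular, $c^Y(t)\le c(t)$.
\end{lemma}

The second step is an exact expression for the costs of a plan. Define the penalties for being below and above a target,
\[
V_j(i,y)=\sum_{z>y}\phi_j^-(i,z),\qquad U_j(i,y)=\sum_{z\le y}\phi_j^+(i,z).
\]
For $1\le j\le L$, let
\begin{equation}\label{eq:G}
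G_j(i,y)=e_jy+PV_{j-1}(i,y)+\ind{j>k}U_{j-1}(i,y-C)+\ind{j=L}PV_L(i,y+C),
\end{equation}
and put $m_j(i)=\inf_yG_j(i,y)$ and $\gamma(i)=bi+\sum_{j=1}^Lm_j(i)$.

\begin{lemma}\label{lem:identity}
For a plan, let $W(t)=\sum_{j=0}^LV_j(Q(t),x_{j+1}(t))$, and let $\E_t$ denote expectation given the history up to and including period $t$. Then
\begin{equation}\label{eq:identity}
c^Y(t)+\E_tW(t+1)=\gamma(Q(t))+W(t)+\Delta(t)
\end{equation}
with $\Delta(t)\ge0$. For the plan \eqref{eq:policy}, $\Delta(t)=0$.
\end{lemma}

\begin{theorem}\label{thm:cost}
The optimal average costs are finite and equal to $J^*=\sum_{i\ge0}\pi_i\,\gamma(i)$.
\end{theorem}

The same argument applies to discounted costs, provided that serving a waiting customer is worth the discounted holding costs.

\begin{theorem}\label{thm:discount}
Let $0<\beta<1$ satisfy $\sum_{n\ge1}\beta^{-L_n}h_n<B$, and replace $P$ by $\beta P$ in \eqref{eq:recursion} and \eqref{eq:top}. From the empty initial state, the resulting synchronized policy minimizes $\sum_{t\ge1}\beta^{t-1}\E\,c(t)$.
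\end{theorem}

\section{Make-to-Stock Model}\label{sec:mts}

Let $K_t=\infty$ and $h_M=0$. Then $M=A$ and $Q=0$, and we drop the argument $i$. If $C_0=\infty$, item $0$ represents delivery to the customer and every other item can be made to stock. With a single predecessor of item $0$ as the finished product, this is the classical capacitated serial or assembly model. The two-stage system of Parker and Kapuscinski (2004) with one-period lead-times has $k=1$ and $L=2$.

\subsection{Computing the targets}

All functions in \eqref{eq:recursion} now have one variable. Suppose $D\le d$ for some integer $d\ge C$. By induction, $f_j$ is constant on $y\le0$ and on $y>jd$. The functions $f_1,\dots,f_L$, and with them $S_1,\dots,S_{L-1}$, are therefore obtained exactly in $O(L^2d^2)$ arithmetic operations.

The limit in \eqref{eq:top} can be replaced by a shortfall calculation as in Tayur (1993), whether or not demand is bounded. Let $Z$ have the stationary distribution of $Z_t=(Z_{t-1}+D_t-C)^+$. Let $\hat G$ be $G_L$ without its last term.

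\begin{theorem}\label{thm:shortfall}
If $K_t=\infty$, then $S_L=\max\{y:\E f_L(y-Z)<0\}$ and $m_L=\E\,\hat G(S_L-Z)$.
\end{theorem}

\subsection{Small scale example}

Item $1$ is the finished product, with $C_1=1$, $\ell_1=1$ and $h_1=1$. It is made from item $2$, which has $C_2=\infty$, $\ell_2=2$ and $h_2=10$. Let $b=25$, and let $D$ equal $0,1,2$ with probabilities $\frac12,\frac14,\frac14$. Then $k=1$, $L=3$, $B=36$ and $\Pr(Z=z)=2^{-z-1}$. Table~\ref{tab:example} gives $(S_1,S_2,S_3)=(2,4,4)$.

\begin{table}[ht]
\centering
\caption{Marginal costs in the example}\label{tab:example}
\begin{tabular}{lrrrrrr}
\hline
$y$ & $\le0$ & $1$ & $2$ & $3$ & $4$ & $5$\\
\hline
$\phi_1(y)$ & $-35$ & $-17$ & $-8$ & $1$ & $1$ & $1$\\
$\phi_2(y)$ & $-35$ & $-26$ & $-17$ & $-6.25$ & $-1$ & $1$\\
$f_3(y)$ & $-25$ & $-20.5$ & $-13.75$ & $-3.875$ & $3.6875$ & $8.1875$\\
$\E f_3(y-Z)$ & $-25$ & $-22.75$ & $-18.25$ & $-11.0625$ & $-3.6875$ & $2.25$\\
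\hline
\end{tabular}
\end{table}

The synchronized policy is
\[
y_3=\min\{4,x_3+1\},\qquad y_2=x_3,\qquad y_1=\max\{\min\{2,x_2\},\,x_3-1\}.
\]
Consider the recurrent states $(x_1,x_2,x_3)=(2,3,3)$ and $(2,3,4)$. In both, the bottleneck has inventory position $2$ and one module on hand. In the first state nothing is in transit and the bottleneck idles. In the second it produces, which keeps the next production slot free for the module in transit. No echelon base-stock policy truncated at capacity makes this distinction.

We find $(m_1,m_2,m_3)=(2,\,1,\,45.75)$, so $J^*=48.75$. This can be checked directly. In steady state $\E y_3=3$, and $y_1$ equals $3,2,1$ with probabilities $\frac14,\frac5{16},\frac3{16}$ and equals $y\le0$ with probability $2^{y-3}$. Hence $10\,\E y_3+\E[y_1+36(D-y_1)^+]=30+18.75$.

\section{Discussion and Conclusion}\label{sec:concl}

Under Assumption~\ref{as:bottleneck}, a capacitated assembly system can be solved almost as easily as an uncapacitated one. The capacity adds one term to the recursion, one maximum to the order rule and one single-stage problem at the upstream end. The dependence of the optimal decisions on the entire pipeline is described by $L$ targets, each a function of the MTO queue. Since raising capacities cannot increase optimal costs, Theorem~\ref{thm:cost} also gives a lower bound for any stable serial system with general capacities, by removing the capacities downstream of the smallest one.

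Several cases are not covered. We do not allow a finite capacity larger than $C$ downstream of the bottleneck, or a random capacity at a controlled stage. We also do not allow an uncapacitated module that bypasses the bottleneck and has a total lead-time at least as long as that of the bottleneck. For this reason, deliberate idling of the MTO line in the system of Meijer et al.\ remains open. Finally, with non-stationary demand, a finite horizon or excess initial stock, the relaxed solution may call for negative orders, and our feasibility argument no longer applies.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Angelus, A. and W. Zhu (2017). Looking upstream: Optimal policies for a class of capacitated multi-stage inventory systems. \emph{Production and Operations Management} 26, 2071--2088.
\item Benjaafar, S. and M. ElHafsi (2006). Production and inventory control of a single product assemble-to-order system with multiple customer classes. \emph{Management Science} 52, 1896--1912.
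\item Chen, F. and J.-S. Song (2001). Optimal policies for multiechelon inventory problems with Markov-modulated demand. \emph{Operations Research} 49, 226--234.
\item Chen, F. and Y.-S. Zheng (1994). Lower bounds for multi-echelon stochastic inventory systems. \emph{Management Science} 40, 1426--1443.
\item Clark, A.J. and H. Scarf (1960). Optimal policies for a multi-echelon inventory problem. \emph{Management Science} 6, 475--490.
\item Federgruen, A. and P. Zipkin (1986). An inventory model with limited production capacity and uncertain demands I. The average-cost criterion. \emph{Mathematics of Operations Research} 11, 193--207.
\item Hsu, P.L. and H. Robbins (1947). Complete convergence and the law of large numbers. \emph{Proceedings of the National Academy of Sciences} 33, 25--31.
\item Huh, W.T., G. Janakiraman and M. Nagarajan (2016). Capacitated multiechelon inventory systems: Policies and bounds. \emph{Manufacturing \& Service Operations Management} 18, 570--584.
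\item Janakiraman, G. and J.A. Muckstadt (2009). A decomposition approach for a class of capacitated serial systems. \emph{Operations Research} 57, 1384--1393.
\item Kiefer, J. and J. Wolfowitz (1956). On the characteristics of the general queueing process, with applications to random walk. \emph{Annals of Mathematical Statistics} 27, 147--161.
\item Meijer, M.S., W. van Jaarsveld and A.G. de Kok (2021). Synchronization in a two-supplier assembly system: Combining a fixed lead-time module with capacitated make-to-order production. arXiv:2105.08991.
\item Parker, R.P. and R. Kapuscinski (2004). Optimal policies for a capacitated two-echelon inventory system. \emph{Operations Research} 52, 739--755.
\item Rosling, K. (1989). Optimal inventory policies for assembly systems under random demands. \emph{Operations Research} 37, 565--579.
\item Shen, X., Y. Yu and W.T. Huh (2022). A permutation-dependent separability approach for capacitated two-echelon inventory systems. \emph{Operations Research}, doi:10.1287/opre.2021.2194.
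\item Tayur, S. (1993). Computing the optimal policy for capacitated inventory models. \emph{Stochastic Models} 9, 585--598.
\item Veinott, A.F. (1965). Optimal policy for a multi-product, dynamic, nonstationary inventory problem. \emph{Management Science} 12, 206--222.
\end{list}

\appendix
\section{Proofs}

We use three classical facts. Let $a>\lambda$.
\begin{itemize}
\item[(F1)] $\sum_s\Pr(A(s)\ge as)<\infty$, because demand has finite variance (Hsu and Robbins 1947).
\item[(F2)] $\E\sup_{s\ge0}(A(s)-as)<\infty$, for the same reason (Kiefer and Wolfowitz 1956). In particular, $\E Z<\infty$.
\item[(F3)] An integer random walk with negative drift, reflected at zero, converges in distribution to a stationary law with positive mass at zero. This applies to $Q(t)$ and to $Z_t$.
\end{itemize}
The letter $\kappa$ denotes finite constants that do not depend on $i$, $y$ or $t$.

\begin{lemma}\label{lem:phi}
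The sequence $\psi_1,\psi_2,\dots$ is non-increasing. Its limit satisfies $\phi_L>-\infty$ and
\begin{equation}\label{eq:fixed}
\phi_L(i,y)=f_L(i,y)-P\phi_L^-(i,y+C).
\end{equation}
Let $g=\phi_j$ with $0\le j\le L$, or let $g=\psi_r$ with $r\ge1$ and $j=L$. Then:
\begin{enumerate}
\item[(a)] $g(i+1,y)\le g(i,y)\le g(i+1,y+1)$. In particular, $g$ is non-decreasing in $y$.
\item[(b)] $g(i,y)<0$ for $y\le0$. Also, $g(i,y)=+\infty$ if and only if $k=0$ and $y>jC$.
\item[(c)] If $g=\phi_j$ with $j<L$, or $g=\psi_r$, then $\sum_{z>y}g^-(i,z)\le\kappa(1+(i-y)^+)$, where $\kappa$ may depend on $r$.
\item[(d)] $\phi_L(i,y)>0$ when $y-i$ is large enough. Moreover, $\phi_L^-(i,y)\le\kappa(1+(i-y)^+)$ and $V_L(i,y)\le\kappa(1+(i-y)^+)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_s(i,y)=\Pr(A(s)\ge y-i)$. One transition lowers $y-i$ by $D$, so $P\rho_s=\rho_{s+1}$. We have $\phi_0^-\le B\rho_0$, and $e_j\ge0$ for $j\ge1$. Induction in \eqref{eq:recursion} gives $\phi_j^-\le B\rho_j$ for $j<L$, and $f_L\ge e_L-B\rho_L$. Induction in \eqref{eq:top} then gives
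\begin{equation}\label{eq:psibound}
\psi_r(i,y)\ge e_L-B\sum_{s=0}^{r-1}\rho_{L+s}(i,y+sC),\qquad r\ge1.
\end{equation}
Since $\sum_{z>y}\rho_s(i,z)=\E(A(s)+i-y)^+\le s\lambda+(i-y)^+$, part (c) follows.

We have $\psi_2\le f_L=\psi_1$, and the map in \eqref{eq:top} is monotone, so the sequence is non-increasing. By \eqref{eq:psibound},
\[
\phi_L(i,y)\ge e_L-B\,\Theta(y-i),\qquad\text{where }\ \Theta(u)=\sum_{s\ge0}\Pr(A(L+s)\ge u+sC).
\]
Fix $a\in(\lambda,C)$. If $s\ge(aL+u^-)/(C-a)$, then $u+sC\ge a(L+s)$. By (F1), $\Theta(u)\le\kappa(1+u^-)$. By dominated convergence, $\Theta(u)\to0$ as $u\to\infty$. Since $e_L>0$, this proves the first two claims of (d). The sum defining $V_L(i,y)$ then has at most $\kappa+(i-y)^+$ nonzero terms, each at most $\kappa(1+(i-y)^+)$, which proves the third. Monotone convergence gives \eqref{eq:fixed}.

For $y\le0$, induction gives $f_j(i,y)=e_0+\dots+e_j\le-(b+h_M)<0$. Also $\phi_L\le\psi_r\le f_L$. The value $+\infty$ can enter only through the last term of \eqref{eq:recursion}. If $k\ge1$, this term is absent for $j=1$, so all later functions are finite. If $k=0$, each step shifts the region of infinite values by $C$. This proves (b).

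The two inequalities in (a) imply $g(i,y)\le g(i+1,y+1)\le g(i,y+1)$. They hold for $\phi_0$ and for constants. They are preserved by sums, limits, shifts in $y$, and the non-decreasing maps $g\mapsto g^+$ and $g\mapsto-g^-$. It remains to check $P$. Fix $(D,K)$ and let $(i,y)$ move to $(i',y')$. There are two cases.
\begin{enumerate}
\item If $i+D\ge K$, then $(i+1,y)$ moves to $(i'+1,y')$ and $(i+1,y+1)$ moves to $(i'+1,y'+1)$.
\item If $i+D<K$, then $(i+1,y)$ moves to $(i',y'-1)$ and $(i+1,y+1)$ moves to $(i',y')$.
\end{enumerate}
In both cases $g(i',y')$ is at least the value of $g$ at the first new state and at most its value at the second. Taking expectations proves (a) for $Pg$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:monotone}}
\begin{proof}
Parts (b) and (d) of Lemma~\ref{lem:phi} give $S_j\ge0$ and $S_L<\infty$. By part (a), $\phi_j(i,y)<0$ implies $\phi_j(i+1,y)<0$, and $\phi_j(i+1,y+1)<0$ implies $\phi_j(i,y)<0$. Hence $S_j(i)\le S_j(i+1)\le S_j(i)+1$. It follows that
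\[
R+S_j(i+D-R)\ge S_j(i+D)\ge S_j(i),
\]
which is the last claim.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:feasible}}
\begin{proof}
Since $S_j\ge0$, we have $Y_j(1)\ge0=Y_j(0)$. The right-hand side of \eqref{eq:policy} is a fixed non-decreasing function of $M(t)+S_j(Q(t))$, of values from period $t-1$, and of $Y_{j+1}(t)$ when $j<L$. By Theorem~\ref{thm:monotone} and induction, upwards in $t$ and downwards in $j$, each $Y_j$ is non-decreasing in $t$.

Next we verify \eqref{eq:plan}. The second group of inequalities holds by construction, and so does the first for $j<k$. For $j\ge k$ we show, downwards in $j$, that
\begin{equation}\label{eq:lipschitz}
Y_j(t)\le Y_{j+1}(t-1)\le Y_j(t-1)+C.
\end{equation}
This is clear for $j=L$. If it holds for $j+1$, then $Y_{j+1}(t)-C\le Y_{j+1}(t-1)$. Both entries of the maximum in \eqref{eq:policy} are then at most $Y_{j+1}(t-1)$, which is the first inequality. The second is the second group of \eqref{eq:plan} in period $t-1$.

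If $k\ge1$, then $Y_0\le M$ because $S_0=0$. If $k=0$, Lemma~\ref{lem:phi}(b) gives $S_j\le jC$, and downward induction in \eqref{eq:policy} gives $Y_j\le M+jC$. So $Y$ is a plan.

Finally, $X_{\sigma(n)}(t)=Y_{L_n-\ell_n}(t)\le Y_{L_n}(t-\ell_n)=X_n(t-\ell_n)$ by \eqref{eq:plan}. If $L_n\ge k$, the releases of item $n$ are at most $C=\bar C_n\le C_n$ by \eqref{eq:lipschitz}. If $L_n<k$, then $C_n=\infty$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:plan}}
\begin{proof}
With the convention $\infty\cdot0=0$, define for $0\le j\le L+1$ and integer $t$
\[
\hat Y_j(t)=\min\big\{X_n(u)+\bar C_n\,(t+j-L_n-u)\;:\;0\le n\le N,\ \ u\le\min\{t,\,t+j-L_n\}\big\}.
\]
This depends only on the history up to $t$. It is a nonnegative integer, because an item with $L_n=L$ has $\bar C_n=C$. If $t\le0$ and $j\le L$, this item and $u=t+j-L$ give $\hat Y_j(t)=0$.

Consider a term $(n,u)$, and let $p$ be an item on the path from $n$ to $0$ with $C_p=\bar C_n$. By \eqref{eq:feasible},
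\begin{align*}
X_0(t+j)\le X_p(t+j-L_p)&\le X_p(u+L_n-L_p)+C_p\,(t+j-L_n-u)\\
&\le X_n(u)+\bar C_n\,(t+j-L_n-u).
\end{align*}
Hence $\hat Y_j(t)\ge X_0(t+j)\ge X_0(t)$. The term $(n,t)$ gives $\hat Y_{L_n}(t)\le X_n(t)$. In particular, $\hat Y_0=X_0\le M$.

Every term of $\hat Y_{j+1}(t-1)$ is also a term of $\hat Y_j(t)$, with the same value. So $\hat Y_j(t)\le\hat Y_{j+1}(t-1)$ for $j\le L$.

Let $k\le j\le L$. If $L_n<k$, then $t+j-L_n-u>0$ and the term is infinite. The minimum is therefore attained by a pair $(n,u)$ with $\bar C_n=C$. The same pair is admissible for $\hat Y_{j+1}(t)$, so $\hat Y_{j+1}(t)\le\hat Y_j(t)+C$.

For $j=L$, the last two inequalities give $\hat Y_L(t)\le\hat Y_{L+1}(t-1)\le\hat Y_L(t-1)+C$. Thus $Y_j=\hat Y_j$, $0\le j\le L$, is a plan with the stated properties.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:identity}}
\begin{proof}
By Lemma~\ref{lem:phi}(c,d) and $\E D^2<\infty$, all $V_j$ and $PV_j$ are finite. Let $j\ge1$. The functions $G_j$ and $V_j+U_j$ are finite for all $y$ if $k\ge1$, and exactly for $y\le jC$ if $k=0$. On this range, both have increment $\phi_j(i,y)$ from $y-1$ to $y$, by \eqref{eq:recursion} and \eqref{eq:fixed}.

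The function $V_j$ is non-increasing, vanishes for $y\ge S_j(i)$ and tends to zero as $y\to\infty$. The function $U_j$ is non-decreasing and vanishes for $y\le S_j(i)$. So $\inf_y(V_j+U_j)=0$, also when $S_j(i)=\infty$, and
\begin{equation}\label{eq:split}
G_j(i,y)=m_j(i)+V_j(i,y)+U_j(i,y).
\end{equation}
Moreover $m_j\ge0$, because $G_j$ is decreasing on $y\le0$ and nonnegative on $y\ge0$. For $j=0$ we have $e_0y=V_0(i,y)+U_0(i,y)$ when $y\le0$.

Fix a plan and suppress the arguments $t$ and $Q(t)$. We have $y_0\le0$. If $k=0$, then \eqref{eq:plan} also gives $y_j\le jC$. All terms below are therefore finite. Since $x_{j+1}(t+1)=y_{j+1}(t)-(M(t+1)-M(t))$,
\[
\E_tW(t+1)=\sum_{j=0}^LPV_j(y_{j+1}),\qquad\text{where }y_{L+1}=y_L+C.
\]
Evaluate \eqref{eq:split} at $y_j$, sum over $j=1,\dots,L$, and add the identity for $j=0$ and the term $bQ$. By \eqref{eq:G}, this gives
\[
c^Y(t)+\E_tW(t+1)+\sum_{j=k}^{L-1}U_j(y_{j+1}-C)=\gamma+\sum_{j=0}^L\big[V_j(y_j)+U_j(y_j)\big].
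\]
Put $\underline y_j=y_{j+1}-C$ for $k\le j<L$. For the other $j$, put $\underline y_j=-\infty$ and $U_j(-\infty)=0$. Then \eqref{eq:identity} holds with
\[
\Delta=\sum_{j=0}^L\big[V_j(y_j)-V_j(x_{j+1})\big]+\sum_{j=0}^L\big[U_j(y_j)-U_j(\underline y_j)\big].
\]
Every bracket is nonnegative, because \eqref{eq:plan} says that $\underline y_j\le y_j\le x_{j+1}$.

Under \eqref{eq:policy}, $y_j=\max\{\min\{S_j,x_{j+1}\},\underline y_j\}$. If $y_j<x_{j+1}$, then $y_j\ge S_j$ and $V_j(y_j)=0$. If $y_j>\underline y_j$, then $y_j\le S_j$ and $U_j(y_j)=0$. Hence every bracket is zero.
\end{proof}

\paragraph{Proof of Theorems \ref{thm:optimal} and \ref{thm:cost}}
\begin{proof}
Let $J^*=\sum_i\pi_i\gamma(i)\in[0,\infty]$. For every plan,
\begin{equation}\label{eq:gap}
Q(t)-x_{j+1}(t)=A(t)-Y_{j+1}(t-1)\le A(t).
\end{equation}
By Lemma~\ref{lem:phi}, $0\le W(t)\le\kappa(1+A(t))^2$, so $W(t)$ is integrable.

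\emph{Step 1: the synchronized policy has $J\le J^*$.} We may assume $J^*<\infty$. Summing \eqref{eq:identity} with $\Delta=0$ gives
\[
\sum_{t=1}^T\E\,c(t)\le\sum_{t=1}^T\E\,\gamma(Q(t))+\E W(1).
\]
Since $Q(0)=0$ and $\pi$ is stationary, $\pi_i\ge\pi_0\Pr(Q(t)=i)$. By (F3) and dominated convergence, $\E\,\gamma(Q(t))\to J^*$.

\emph{Step 2: every policy has $J\ge J^*$.} Take a policy with $J<\infty$ and its plan from Lemma~\ref{lem:plan}. To control the terminal term, we replace $V_L$ by functions of linear growth.

For $r\ge1$, let $V^r$ and $U^r$ be formed from $\psi_r$ as $V_L$ and $U_L$ are formed from $\phi_L$. Then $V^r$ increases to $V_L$. Let $G^r$ be $G_L$ with $V^r$ in place of $V_L$, and let $m^r=\inf_yG^r$. The increments of $G^r$ are $\psi_{r+1}$. As in \eqref{eq:split}, we obtain $m^r\ge0$ and
\begin{equation}\label{eq:truncated}
G^r=m^r+V^{r+1}+U^{r+1}\ge m^r+V^r.
\end{equation}
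By monotone convergence,
\[
m^r(i)=G^r(i,0)-V^{r+1}(i,0)\;\longrightarrow\;G_L(i,0)-V_L(i,0)=m_L(i).
\]
Define $\gamma^r$ and $W^r$ with $m^r$ and $V^r$ in place of $m_L$ and $V_L$. Repeating the summation in the proof of Lemma~\ref{lem:identity}, with \eqref{eq:truncated} for $j=L$, gives
\[
c^Y(t)+\E_tW^r(t+1)\ge\gamma^r(Q(t))+W^r(t).
\]
Since $c\ge c^Y$, it follows that
\begin{equation}\label{eq:lower}
\sum_{t=1}^T\E\,c(t)\ge\sum_{t=1}^T\E\,\gamma^r(Q(t))-\E W^r(T+1).
\end{equation}
By Lemma~\ref{lem:phi}(c), the equality in \eqref{eq:gap} and $Y_{j+1}(T)\ge X_0(T)$,
\[
\E W^r(T+1)\le\kappa\,\E\big[1+A(T+1)-X_0(T)\big]\le\kappa\big(1+\lambda+\E\,c(T)/b\big).
\]
There are infinitely many $T$ with $\E\,c(T)\le J+1$. Divide \eqref{eq:lower} by $T$ and let $T\to\infty$ along these values. By (F3) and Fatou's lemma, $J\ge\sum_i\pi_i\gamma^r(i)$. Letting $r\to\infty$ and using Fatou's lemma again gives $J\ge J^*$.

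\emph{Step 3: $J^*<\infty$.} By Step 2, it suffices to find one policy with finite average costs. Let $H(t)=\min\{H(t-1)+C,M(t)\}$, with $H(t)=0$ for $t\le0$, and let $X_n(t)=H(t-L+L_n)$. This satisfies \eqref{eq:feasible}, and $c(t)\le B(A(t)-H(t-L))$. So it is enough to bound $\E[A(t)-H(t)]$ uniformly in $t$.

Choose $a$ with $\lambda<a<\min\{C,\E K\}$. Unrolling the recursions for $H$ and $M$ gives
\begin{align*}
A(t)-H(t)&=\max_{0\le u\le s\le t}\Big\{A(t)-A(u)-\sum_{v=u+1}^sK_v-C(t-s)\Big\}\\
&\le\max_{0\le u\le t}\big\{A(t)-A(u)-a(t-u)\big\}+\max_{0\le u\le s\le t}\Big\{\sum_{v=u+1}^s(a-K_v)-(C-a)(t-s)\Big\}.
\end{align*}
The first maximum has bounded mean by (F2). Call the second $\xi_t$. Since $K\ge0$ and $\E K>a$, there is a $\theta>0$ with $q=\E e^{\theta(a-K)}<1$. Bounding the maximum of the exponentials by their sum gives $\E e^{\theta\xi_t}\le(1-q)^{-1}(1-e^{-\theta(C-a)})^{-1}$. Hence $\E\,\xi_t$ is bounded too.
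\end{proof}

\paragraph{Proof of Corollary \ref{cor:two}}
\begin{proof}
Here $k=0$ and $X_1=Y_L$, so the order rule is the first line of \eqref{eq:policy}. The bound on $S_L$ follows from Lemma~\ref{lem:phi}(b). Given $X_1$, the rule $X_0(t)=\min\{X_0(t-1)+C,\,X_1(t-L),\,M(t)\}$ is feasible. By induction on $t$, it gives the largest feasible $X_0(t)$ in every period. The costs \eqref{eq:cost} are decreasing in $X_0(t)$, so the claim follows from Theorem~\ref{thm:optimal}.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:discount}}
\begin{proof}
Replace $P$ by $\beta P$ in \eqref{eq:G} as well. For $y\le0$ we now have $f_j(i,y)=\beta^j\sum_{l=0}^j\beta^{-l}e_l$, which is negative by the hypothesis. The rest of the proof of Lemma~\ref{lem:phi} is unchanged, since $\beta<1$ preserves its bounds. Theorems~\ref{thm:monotone} and~\ref{thm:feasible} follow as before, and \eqref{eq:identity} holds with $\beta\,\E_tW(t+1)$ in place of $\E_tW(t+1)$.

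By \eqref{eq:gap}, $\beta^T\E W(T+1)\to0$ for every plan. Therefore
\[
\sum_{t\ge1}\beta^{t-1}\E\,c^Y(t)=\E W(1)+\sum_{t\ge1}\beta^{t-1}\E\big[\gamma(Q(t))+\Delta(t)\big].
\]
On the right, only $\Delta\ge0$ depends on the plan, and it vanishes for the synchronized policy. Lemma~\ref{lem:plan} completes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:shortfall}}
\begin{proof}
Write $\phi=\phi_L$ and $S=S_L$. Let $\Gamma=Z+D-C$ with $D$ independent of $Z$. Then $\Gamma^+$ is distributed as $Z$, and $\Pr(\Gamma<0)\ge\Pr(Z=0)\Pr(D<C)>0$. By (F2) and Lemma~\ref{lem:phi}(d), we may take expectations in \eqref{eq:fixed} at the point $y-Z$:
\[
\E f_L(y-Z)=\E\big[\phi(y-\Gamma^+)+\phi^-(y-\Gamma)\big].
\]
For $y\le S+1$, the integrand vanishes on $\{\Gamma>0\}$. For $y=S$ the right-hand side equals $\phi(S)\Pr(\Gamma<0)<0$. For $y=S+1$ it equals $\phi(S+1)\Pr(\Gamma\le0)\in[0,\infty]$. Since $f_L=\psi_1$ is non-decreasing, the formula for $S_L$ follows.

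By \eqref{eq:split}, and because $V_L$ vanishes from $S$ onwards,
\[
\hat G(S-Z)=m_L+\E\big[V_L(S-Z)-V_L(S-\Gamma^+)\,\big|\,Z\big].
\]
The variables $V_L(S-Z)$ and $V_L(S-\Gamma^+)$ have the same distribution. By Lemma~\ref{lem:phi}(d), their difference is at most $\kappa(C+D)(1+Z+D)$ in absolute value, which is integrable. Truncating both variables at a level that tends to infinity and applying dominated convergence shows that the difference has mean zero. Hence $m_L=\E\,\hat G(S-Z)$.
\end{proof}

\end{document}
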